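\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Large deviation estimates with cube-root and logarithmic errors
for row-wise i.i.d.\ triangular arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klein, Lagnoux and Petit found the first-order asymptotics of
$L=-\log\Prob(T\ge x)$ for the row sums $T$ of a triangular array of
semiexponential random variables, including at the transition between the
Gaussian and maximal jump ranges. We estimate $L$, with absolute constants, for
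a sum of $N$ i.i.d.\ real random variables with an arbitrary law, for all $N$
and $x$. The line is cut into layers according to the size of the tail. A sum of
Chernoff bounds, indexed by the numbers of summands in the layers, gives
$\Prob(T\ge x)$ up to a factor polynomial in $L$. Cram\'er's entropy formula,
under the additional constraint that each layer receives an integer number of
summands, gives $L$ up to $O(1+L^{1/3})$ for layers of suitable width. This
error bound is sharp in the worst case. For independent summands with different
laws we prove a non-explicit counterpart: some product change of measure gives
$L$ up to $O(\log(2+L))$. The semiexponential theorems follow, under weaker
assumptions.
\end{abstract}

\section{Introduction}

Let $T$ be the sum of $N$ independent and identically distributed (i.i.d.) real
random variables. When their Laplace transform is finite near zero, the upper
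deviations of $T$ are described by Cram\'er's theorem, whose rate function is a
minimum of relative entropy (see \cite{DZ}). When there is no exponential
moment, this rate function degenerates and large summands have to be taken into
account. A.V.~Nagaev \cite{Nagaev69} obtained exact asymptotics for
semiexponential densities. Many other classes of tails have been treated since:
see \cite{Nagaev79,DDS,BBY}, and \cite{GPT} for random vectors.

Following \cite{BKLP}, Klein, Lagnoux and Petit \cite{KLP} studied the sum $T_n$
of $N_n$ independent copies of a centered variable $Y_n$ whose law depends on
$n$. They assume that $\log\Prob(Y_n\ge z)\sim-qz^{1-\varepsilon}$ in a suitable
range of $z$, together with moment conditions, and they find three behaviours
for $L_n=-\log\Prob(T_n\ge N_n^\alpha y)$.
\begin{description}
\item[Maximal jump range] \cite[Theorem 1]{KLP} If $\alpha>(1+\varepsilon)^{-1}$,
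then $L_n\sim q(N_n^\alpha y)^{1-\varepsilon}$.
\item[Gaussian range] \cite[Theorem 2]{KLP} If $1/2<\alpha<(1+\varepsilon)^{-1}$,
then $L_n\sim N_n^{2\alpha-1}y^2/(2\sigma^2)$, where $\sigma^2=\lim\E[Y_n^2]$.
\item[Transition] \cite[Theorem 3]{KLP} If $\alpha=(1+\varepsilon)^{-1}$, then
$L_n\sim N_n^{(1-\varepsilon)/(1+\varepsilon)}I(y)$, where
\begin{equation}\label{eq:I}
I(y)=\inf_{0\le u\le y}\Bigl\{qu^{1-\varepsilon}+\frac{(y-u)^2}{2\sigma^2}\Bigr\}.
\end{equation}
\end{description}
They also show that truncating $Y_n$ produces several other rate functions.

An estimate that is uniform in the law, in $N$ and in the level applies to all
row-wise i.i.d.\ arrays at once. The closest result of this kind in the
literature is due to Hahn and Klass \cite{HK}. For arbitrary i.i.d.\ summands,
they construct a quantity $\Psi(x)$ such that
$c\Psi(x)^2\le\Prob(T\ge x)\le2\Psi(x)$, which locates the exponent
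$L=-\log\Prob(T\ge x)$ within a factor $2$. Related estimates of Hitczenko and
Montgomery-Smith \cite{HMS} and of Klass and Nowicki \cite{KN} allow different
laws and lose a constant factor in the level.

The first contribution of this paper is to remove all the assumptions of
\cite{KLP} on tails, moments and scaling, and to replace the error $o(L)$ by a
much smaller one. For i.i.d.\ summands, an explicit series has error
$O(\log L)$ (Theorem~\ref{thm:B}) and an explicit variational formula has error
$O(L^{1/3})$ (Theorem~\ref{thm:K}), as $L\to\infty$. Both errors are below
$\sqrt L$. This matters because $\sqrt L$ is the order of two natural losses:
the fluctuation of the log-likelihood in Cram\'er's change of measure, and the
logarithm of the number of ways to share a cost $L$ among several jumps.

The second contribution concerns independent summands with arbitrary, different
laws. Given $\{T\ge x\}$, their joint law is a mixture of almost product laws,
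with errors $O(\log L)$ in relative entropy (Theorem~\ref{thm:G}). This
conditional limit theorem needs no exponential moment, but it does not identify
the product laws.

Several ingredients are borrowed. Measuring the size of a summand by
$N\Prob(Y\ge z)$ goes back at least to \cite{HK,HMS}. The bound of a probability
by the entropy of conditional marginals is Csisz\'ar's \cite{Csiszar}, and
counting by integer partitions is familiar in universal coding \cite{OSZ}.
Tilting followed by the Berry--Esseen inequality is the classical way to reverse
Chernoff's bound (see, e.g., \cite{FGL}); we combine it with Feige's inequality
\cite{Feige}. Conditioning on a random set of coordinates to remove correlations
comes from \cite{Montanari,RT}, and mixtures of almost product laws are studied
in \cite{Austin}.

The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:error} discusses the sharpness of the
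error terms. In Section~\ref{sec:semi} we return to semiexponential arrays and
deduce the three theorems of \cite{KLP}.

\section{Main results}\label{sec:main}

We write $\N=\{0,1,\dots\}$ and $H(\nu|\mu)$ for the relative entropy. The letter
$C$ denotes an absolute constant, whose value may change from line to line.

Let $\mu$ be any probability measure on $\R$, let $N\ge1$, and let
$Y_1,\dots,Y_N$ be independent with law $\mu$. Set
\[
T=Y_1+\dots+Y_N,\qquad L(x)=-\log\Prob(T\ge x),\qquad F(z)=N\mu([z,\infty)).
\]
For $w\ge2$, the \emph{layers of width $w$} are
\[
W_0=\{z:F(z)>e^{-w}\},\qquad
W_j=\{z:e^{-(j+1)w}<F(z)\le e^{-jw}\}\quad(j\ge1).
\]
They are consecutive intervals, possibly empty. Each is bounded above, and their
union carries $\mu$. A \emph{type} is a sequence $k=(k_j)_{j\ge0}$ in $\N$ with
sum $N$, such that $k_j=0$ whenever $\mu(W_j)=0$. Summing over all types, define
\[
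B_w(x)=\sum_k\frac{N!}{\prod_jk_j!}\ \inf_{\lambda\ge0}\ e^{-\lambda x}
\prod_j\Bigl(\int_{W_j}e^{\lambda z}\,\mu(dz)\Bigr)^{k_j}.
\]

\begin{thm}[Layered Chernoff bound]\label{thm:B}
For all $\mu$, $N\ge1$, $w\ge2$ and $x\in\R$ such that $L(x)<\infty$,
\[
\Prob(T\ge x)\le B_w(x)\le e^{Cw}\,(1+L(x))^C\,\Prob(T\ge x).
\]
If $L(x)=\infty$, then $B_w(x)=0$.
\end{thm}

With $w=2$, this determines $L(x)$ up to $C\log(2+L(x))$, whatever $N$ is. With
wider layers, the series may be replaced by a single minimization. Let
\[
K_w(x)=\inf\Bigl\{NH(\nu|\mu)\ :\ N\int z\,\nu(dz)\ge x,\quad
N\nu(W_j)\in\N\ \text{for all }j\ge0\Bigr\}.
\]
A probability measure $\nu\ll\mu$ satisfying these constraints is called
\emph{admissible}. The integer constraints force $\nu$ to live on finitely many
layers, so its mean is defined in $[-\infty,\infty)$. Without them, $K_w$ would
be the entropy form of Cram\'er's rate function.

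\begin{thm}[Entropy formula]\label{thm:K}
For all $\mu$, $N\ge1$, $w\ge2$ and $x\in\R$, $K_w(x)$ is finite if and only if
$L(x)$ is finite, and then
\[
|L(x)-K_w(x)|\le C\Bigl(w+\sqrt{L(x)/w}\Bigr).
\]
In particular, if $v\ge1$, $L(x)\le v$ and $w=2+v^{1/3}$, then
$|L(x)-K_w(x)|\le Cv^{1/3}$.
\end{thm}

Consider any row-wise i.i.d.\ array with row sums $T_n$, any levels $x_n$ and
any speed $v_n\to\infty$. Let $K_n$ be the function $K_w$ of the $n$th row, with
$w=2+v_n^{1/3}$. Theorem~\ref{thm:K} gives
\begin{equation}\label{eq:array}
\log\Prob(T_n\ge x_n)=-K_n(x_n)+O(v_n^{1/3})
\end{equation}
as soon as one of $\log\Prob(T_n\ge x_n)$ and $K_n(x_n)$ is $O(v_n)$.

In the last result the summands may have different laws.

\begin{thm}[Non-identical laws]\label{thm:G}
Let $\mu_1,\dots,\mu_N$ be any probability measures on $\R$, let
$P=\bigotimes_i\mu_i$ and $A=\{y\in\R^N:\sum_iy_i\ge x\}$, and assume that
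$L=-\log P(A)$ is finite. Set $Q=P(\cdot\,|A)$ and $\ell=2+\log(2+L)$.
\begin{enumerate}
\item[(i)] There is a random probability measure $Q_\omega$ with
$\E[Q_\omega]=Q$ such that, if $\nu_\omega$ denotes the product of its $N$
marginals,
\[
\E[H(Q_\omega|Q)]\le2\ell,\qquad\E[H(Q_\omega|\nu_\omega)]\le3\ell.
\]
\item[(ii)] There is a product probability measure $\nu=\bigotimes_i\nu_i$ such
that
\[
\Bigl|L-\sum_iH(\nu_i|\mu_i)\Bigr|\le5\ell,\qquad
\nu\Bigl(A\cap\Bigl\{\frac{d\nu}{dP}\le e^{L+11\ell}\Bigr\}\Bigr)\ge e^{-11\ell}.
\]
\end{enumerate}
\end{thm}

Conversely, if $\nu\ll P$ and $\nu(A\cap\{d\nu/dP\le e^t\})\ge e^{-11\ell}$,
then $L\le t+11\ell$. Hence $L$ is, up to $11\ell$, the least $t$ for which a
product measure has this property.

\section{Proofs}\label{sec:proofs}

We use the chain rule for relative entropy, its convexity, and the following
standard facts. If $R$ is a law on a product space, with marginals $R_i$, then
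\begin{equation}\label{eq:split}
H\bigl(R\,\big|\textstyle\bigotimes_i\mu_i\bigr)
=H\bigl(R\,\big|\bigotimes_iR_i\bigr)+\sum_iH(R_i|\mu_i).
\end{equation}
For a $\nu$-integrable function $g$ and an event $E$,
\begin{equation}\label{eq:DV}
\int g\,d\nu\le H(\nu|\mu)+\log\int e^g\,d\mu,\qquad
\nu(E)\log\frac1{\mu(E)}\le H(\nu|\mu)+\log2.
\end{equation}

We also use two inequalities for independent centered variables
$\xi_1,\dots,\xi_n$. The first is the Berry--Esseen inequality with constant $1$
(see \cite{vanBeek}). If $s^2=\sum\E[\xi_i^2]\in(0,\infty)$, the distribution
function of $\sum\xi_i/s$ differs from the standard Gaussian one by at most
$s^{-3}\sum\E|\xi_i|^3$.

The second is due to Feige \cite[Theorem 1]{Feige}. Independent nonnegative
variables $Z_i$ with means at most $1$ satisfy
$\Prob(\sum Z_i<\sum\E[Z_i]+1)\ge1/13$. Taking $Z_i=1-\xi_i/\beta$, we see that
if $\xi_i\le\beta$ for all $i$, then
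\begin{equation}\label{eq:Feige}
\Prob\Bigl(\sum_i\xi_i\ge-\beta\Bigr)\ge\frac1{13}.
\end{equation}
The case $\beta=0$ is trivial.

\subsection{Proof of Theorem \ref{thm:B} (Layered Chernoff bound)}

We first reverse Chernoff's bound for variables with an atom at the top of their
range. We then create such an atom in each layer, by a perturbation which hardly
changes $L(x)$.

\begin{lem}\label{lem:window}
Let $d\ge1$ and $0\le\beta\le d$. Let $\xi_1,\dots,\xi_n$ be independent and
centered, with $\xi_i\le\beta$ and $\sum_i(\E[e^{-\xi_i}]-1)\le e^d$. Then
\[
\Prob\Bigl(-\beta\le\sum_i\xi_i\le600d\Bigr)\ge\frac{e^{-d}}{21}.
\]
\end{lem}

\begin{proof}
Let $s^2=\sum\E[\xi_i^2]$ and $g(t)=e^{-t}-1+t\ge0$, so that
$\sum\E[g(\xi_i)]\le e^d$. We have $g(t)\ge t^2/2$ for $t\le0$ and
$g(t)\ge t^2/(2+t)$ for $t\ge0$. Hence $s^2\le3de^d$.

If $s<100d$, then \eqref{eq:Feige} and Chebyshev's inequality bound the
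probability below by $1/13-1/36\ge1/21$.

Suppose that $s\ge100d$. For $t\le-3d$ we have
$|t|^3\le27d^3e^{-3d}e^{|t|}\le54d^3e^{-3d}g(t)$. Therefore
\[
\sum_i\E|\xi_i|^3\le3ds^2+54d^3e^{-2d}\le4ds^2.
\]
The Gaussian density exceeds $0.24$ on $[0,1]$, so the Berry--Esseen inequality
gives
\[
\Prob\Bigl(0<\sum_i\xi_i\le100d\Bigr)\ge\frac{24d}s-\frac{8d}s
\ge\frac{16d}{\sqrt{3de^d}}\ge e^{-d}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:reverse}
Let $a\ge1$, and let $X_1,\dots,X_N$ be independent, with $X_i\le b_i<\infty$.
Suppose that the indices are divided into classes, on each of which $b_i$ and
the law of $X_i$ are constant. Suppose also that
\[
n\,\Prob(X_i=b_i)\ge e^{-a}\quad\text{whenever $i$ is in a class of size $n$.}
\]
Let $S=\sum X_i$, $\Lambda(\lambda)=\log\E[e^{\lambda S}]$ and
$\Lambda^*(x)=\sup_{\lambda\ge0}\{\lambda x-\Lambda(\lambda)\}$. If
$\Lambda^*(x)\le e^a$, then
\[
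\Prob(S\ge x)\ge e^{-\Lambda^*(x)-Ca}.
\]
\end{lem}

\begin{proof}
If $\Lambda'<x$ on $(0,\infty)$, then $S\le x$ almost surely and
$e^{-\Lambda^*(x)}=\Prob(S=x)$, which suffices. Otherwise let
$\lambda=\inf\{t>0:\Lambda'(t)\ge x\}$. Either $\lambda>0$ and
$\Lambda'(\lambda)=x$, or $\lambda=0$ and $\E[S]\ge x$.

\emph{Tilting.} Let $\Prob_\lambda$ be the law under which the $X_i$ are
independent, with densities $f_i(z)=e^{\lambda z}/\E[e^{\lambda X_i}]$ with
respect to their original laws. Set
\[
x_i=\E_\lambda[X_i],\qquad H_i=\E_\lambda[\log f_i(X_i)]\ge0,\qquad
\xi_i=\lambda(X_i-x_i).
\]
The $x_i$ are finite, $\sum x_i\ge x$, $\sum H_i=\Lambda^*(x)$ and
$\log f_i(X_i)=H_i+\xi_i$.

We have $H_i=\E[\varphi(f_i(X_i))]$, where $\varphi(t)=t\log t-t+1$ is
nonnegative and satisfies $\varphi(t)\ge t$ for $t\ge e^2$. Summing over the
class of $i$ gives $e^a\ge e^{-a}\varphi(f_i(b_i))$. It follows that
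\[
H_i+\lambda(b_i-x_i)=\log f_i(b_i)\le2a.
\]
Both terms on the left are nonnegative. Moreover,
\[
\sum_i\bigl(\E_\lambda[e^{-\xi_i}]-1\bigr)=\sum_i(e^{H_i}-1)
\le e^{2a}\sum_iH_i\le e^{3a}.
\]

\emph{All the summands but one.} Relabel so that $\beta=b_1-x_1$ is the largest
of the numbers $b_i-x_i$. Consider the event
\[
E=\Bigl\{\sum_{i\ge2}(X_i-x_i)\ge-\beta,\quad\sum_{i\ge2}\xi_i\le1800a\Bigr\}.
\]
Then $\Prob_\lambda(E)\ge e^{-3a}/21$. This follows from Lemma~\ref{lem:window},
with $d=3a$ and the bound $\lambda\beta$, if $\lambda>0$, and from
\eqref{eq:Feige} if $\lambda=0$. On $E$ we have $S-X_1\ge x-b_1$. Thus
\[
\Prob(S-X_1\ge x-b_1)\ge\E_\lambda\bigl[e^{-\sum_{i\ge2}(H_i+\xi_i)}\ind_E\bigr]
\ge\rho:=e^{-\Lambda^*(x)-1807a}.
\]

\emph{The last summand.} Let $p=\Prob(X_1=b_1)$, let $n$ be the size of the
class of $1$, and let $m=\min(n,\lfloor1/p\rfloor)$. Then $e^{-a}\le mp\le1$.
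Choose $m$ indices in this class, and let $R$ count those for which $X_i=b_1$.
By symmetry and independence,
\[
\E[R\,\ind_{S\ge x}]\ge mp\rho.
\]
With $r=3-\log\rho$, since $\E[e^R]\le e^{e-1}$, we also have
\[
\E[R\,\ind_{R>r+1}]\le mp\,\Prob(R>r)\le mp\,e^{e-1-r}\le mp\rho/2.
\]
Hence $(r+1)\Prob(S\ge x)\ge e^{-a}\rho/2$. Finally,
$r+1\le4+e^a+1807a\le e^{Ca}$.
\end{proof}

We now collect some facts about the layers. If $W_j$ is not empty, let
$b_j=\sup W_j$. If $\mu(W_j)>0$, let $\mu_j=\mu(\cdot\,|W_j)$. The half-line
$\{F\le t\}$ has $\mu$-measure at most $t/N$, and $F$ is left-continuous. So
\begin{equation}\label{eq:layers}
N\mu\Bigl(\bigcup_{l\ge j}W_l\Bigr)\le e^{-jw}\quad(j\ge1),\qquad
F(b_j)\ge e^{-(j+1)w}\quad(j\ge0).
\end{equation}
The sample $(Y_i)$ \emph{has type $k$} if $k_j$ of its terms lie in $W_j$ for
every $j$. This event has probability $\Pi(k)=N!\prod_j\mu(W_j)^{k_j}/k_j!$.
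Write $|k|=\sum_jjk_j$. By Markov's inequality and \eqref{eq:layers},
\begin{equation}\label{eq:weight}
\sum_{|k|\ge r}\Pi(k)\le e^{-rw/2}\Bigl(1+\sum_{j\ge1}\mu(W_j)e^{jw/2}\Bigr)^N
\le e^{1-rw/2}.
\end{equation}
With this notation,
\[
B_w(x)=\sum_k\Pi(k)e^{-\Lambda_k^*(x)},\qquad
\Lambda_k^*(x)=\sup_{\lambda\ge0}
\Bigl\{\lambda x-\sum_jk_j\log\int e^{\lambda z}\mu_j(dz)\Bigr\}.
\]
Given the layers in which they lie, the $Y_i$ are independent, with the
corresponding laws $\mu_j$. Chernoff's bound therefore gives
$\Prob(T\ge x)\le B_w(x)$.

For the converse, fix $v\ge1$ and set
\[
a=w+\log v,\qquad\eta_0=e^{-2a}/N,\qquad\eta_j=e^{-2a}\quad(j\ge1).
\]
Define $\widetilde Y_i$, independently for each $i$, as follows. If
$Y_i\in W_j$, then with probability $\eta_j$ let $\widetilde Y_i$ be a fresh
draw from $\mu(\cdot\,|[b_j,\infty))$. Otherwise let $\widetilde Y_i=Y_i$. Let
$\widetilde T=\sum\widetilde Y_i$.

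\begin{lem}\label{lem:perturb}
We have
$e^{-Ca}\bigl(B_w(x)-4e^{-v}\bigr)\le\Prob(\widetilde T\ge x)
\le e^2\bigl(\Prob(T\ge x)+e^{-v}\bigr)$.
\end{lem}

\begin{proof}
By \eqref{eq:weight}, the types with $|k|>v$ or $\Lambda_k^*(x)>v$ contribute at
most $(e+1)e^{-v}$ to $B_w(x)$. Let $k$ be any other type, and condition on the
layers of the $Y_i$, assumed to have type $k$.

For $Y_i\in W_j$ put $X_i=\min(\widetilde Y_i,b_j)$. These variables are
conditionally independent, with laws $(1-\eta_j)\mu_j+\eta_j\delta_{b_j}$. Such
a law dominates $\mu_j$ stochastically, so the function $\Lambda^*$ of
$\sum X_i$ satisfies $\Lambda^*(x)\le\Lambda_k^*(x)\le v$. Take the layers as
classes. For $j\ge1$ and $k_j\ge1$ we have $k_j\eta_j\ge e^{-2a}$. If $k_0\ge1$,
then $N\le k_0+v$ gives $k_0\eta_0\ge e^{-2a}/(1+v)\ge e^{-3a}$. By
Lemma~\ref{lem:reverse}, with $3a$ in place of $a$, the conditional probability
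of $\{\widetilde T\ge x\}$ is at least $e^{-\Lambda_k^*(x)-Ca}$. Averaging gives
the first inequality.

The law of $\widetilde Y_i$ has density at most $1+g$ with respect to $\mu$,
where
\[
g=\sum_{j:\,\mu(W_j)>0}\frac{N\eta_j\mu(W_j)}{F(b_j)}\,\ind_{[b_j,\infty)}.
\]
For all $j\ge0$ we have $N\eta_j\mu(W_j)\le e^{-2a-jw}$. Hence
$N\int g\,d\mu\le2e^{-2a}$ and, by \eqref{eq:layers}, each coefficient in $g$ is
at most $e^{w-2a}\le e^{-a}$. On $W_l$, only the terms $j\le l$ can be nonzero.
With $s=e^a$ we thus have $sg\le l+1$ on $W_l$. Treating $W_0$ separately,
\[
N\int\bigl((1+g)^s-1\bigr)d\mu\le N\int(e^{sg}-1)\,d\mu
\le2(e-1)e^{-a}+\sum_{l\ge1}e^{l+1-lw}\le3.
\]
H\"older's inequality now yields
\[
\Prob(\widetilde T\ge x)\le\E\Bigl[\ind_{T\ge x}\prod_i(1+g(Y_i))\Bigr]
\le e^{3/s}\,\Prob(T\ge x)^{1-1/s}
\le e^{(3+v)/s}\bigl(\Prob(T\ge x)+e^{-v}\bigr).
\]
Since $s\ge\max(3,v)$, the second inequality follows.
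\end{proof}

Lemma~\ref{lem:perturb} gives $B_w(x)\le(ve^w)^C(\Prob(T\ge x)+e^{-v})$ for all
$v\ge1$. Take $v=1+L(x)$ if $L(x)$ is finite, and let $v\to\infty$ otherwise.
This proves Theorem~\ref{thm:B}.

\subsection{Proof of Theorem \ref{thm:K} (Entropy formula)}

For a type $k$, let
\[
D(k)=\sum_{j:\,k_j>0}k_j\log\frac{k_j}{N\mu(W_j)}.
\]

\begin{lem}\label{lem:types}
For $r\ge0$, there are at most $e^{3\sqrt r}$ sequences $(k_j)_{j\ge1}$ in $\N$
with $\sum jk_j\le r$. Moreover, every type $k$ satisfies
\[
D(k)\ge w|k|/2\qquad\text{and}\qquad\Pi(k)\ge e^{-D(k)-6\sqrt{|k|}}.
\]
\end{lem}

\begin{proof}
The count is trivial for $r=0$. For $r,t>0$, it is at most
\[
e^{tr}\prod_{j\ge1}(1-e^{-tj})^{-1}
=\exp\Bigl(tr+\sum_{m\ge1}\frac1{m(e^{tm}-1)}\Bigr)
\le\exp\Bigl(tr+\frac{\pi^2}{6t}\Bigr),
\]
and we take $t=r^{-1/2}$.

The term $j=0$ of $D(k)$ is at least $k_0-N\mu(W_0)\ge k_0-N\ge-|k|$. By
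\eqref{eq:layers}, the term $j\ge1$ is at least $jwk_j$. Hence
$D(k)\ge(w-1)|k|\ge w|k|/2$.

Let $s(n)=n!\,e^nn^{-n}$, with $s(0)=1$. This sequence is increasing, and
$s(n)\le e\sqrt n\le(n+1)^2$ for $n\ge1$. Therefore
\[
\Pi(k)=e^{-D(k)}\frac{s(N)}{\prod_{j\ge0}s(k_j)}
\ge e^{-D(k)}\prod_{j\ge1}(k_j+1)^{-2}.
\]
The product $\prod_{j\ge1}(k_j+1)$ counts the sequences $(k'_j)_{j\ge1}$ with
$0\le k'_j\le k_j$. By the first claim, it is at most $e^{3\sqrt{|k|}}$.
\end{proof}

Write $L=L(x)$ and $K=K_w(x)$.

\emph{Upper bound on $K$.} Assume that $L<\infty$, and let $r=2(L+2)/w$. By
\eqref{eq:weight}, the types with $|k|>r$ have total probability at most
$e^{-L-1}$. By Lemma~\ref{lem:types}, there is thus a type $k$ such that the
event
\[
E=\{T\ge x\text{ and the sample has type }k\}
\]
has probability at least $e^{-L-1-3\sqrt r}$. Given $E$, the sample is
exchangeable. Let $\nu$ be its one-dimensional marginal. On $E$ the $Y_i$ are
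bounded above, hence also below. So $N\nu(W_j)=k_j$ and
$N\int z\,d\nu=\E[T|E]\ge x$, which means that $\nu$ is admissible. By
\eqref{eq:split}, $NH(\nu|\mu)\le-\log\Prob(E)$. Thus
\begin{equation}\label{eq:Kup}
K\le L+1+3\sqrt{2(L+2)/w}.
\end{equation}

\emph{Upper bound on $L$.} Assume that $K<\infty$, and let $\nu$ be admissible
with $h=NH(\nu|\mu)<\infty$. Put $k_j=N\nu(W_j)$ and $\nu_j=\nu(\cdot\,|W_j)$.
The chain rule gives
\[
h=D(k)+\sum_jk_jH(\nu_j|\mu_j).
\]
Apply \eqref{eq:DV} in each layer with $g(z)=\lambda z$. Since
$\sum_jk_j\int z\,d\nu_j\ge x$, we get $\Lambda_k^*(x)\le h-D(k)$. By
Lemma~\ref{lem:types}, $|k|\le2h/w$ and
\[
B_w(x)\ge\Pi(k)e^{-\Lambda_k^*(x)}\ge e^{-h-6\sqrt{2h/w}}.
\]
Let $h$ decrease to $K$. Theorem~\ref{thm:B} shows that $L<\infty$ and that
\[
L\le K+6\sqrt{2K/w}+Cw+C\log(1+L).
\]
Now $\log(1+L)\le\log w+\log(1+L/w)\le w+2\sqrt{L/w}$. So if $K\le L$, then
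$L-K\le C(w+\sqrt{L/w})$. Together with \eqref{eq:Kup}, this proves
Theorem~\ref{thm:K}.

\subsection{Proof of Theorem \ref{thm:G} (Non-identical laws)}

In this subsection $Y=(Y_1,\dots,Y_N)$ has law $Q$. For $S\subset\{1,\dots,N\}$,
let $Y_S=(Y_i)_{i\in S}$, let $Q_S$ and $P_S$ be the marginals of $Q$ and $P$ on
$\R^S$, and let $h(S)=H(Q_S|P_S)\in[0,L]$. We first show that two complementary
groups of summands share little information.

\begin{lem}\label{lem:cut}
For every $S$, $H(Q|Q_S\otimes Q_{S^c})=L-h(S)-h(S^c)\le\ell$.
\end{lem}

\begin{proof}
The equality is \eqref{eq:split} for two blocks, because $H(Q|P)=L$. Let
$t_S(y)=\sum_{i\in S}y_i$ and $G_S(u)=P(t_S\ge u)$. On $A$ we have
$x-t_S\le t_{S^c}$, so
\[
\frac{dQ_S}{dP_S}=e^LG_{S^c}(x-t_S)\ge e^LG_{S^c}(t_{S^c}).
\]
The same holds with $S$ and $S^c$ exchanged. Hence
\[
h(S)+h(S^c)\ge2L-\int Z\,dQ,\qquad Z=-\log G_S(t_S)-\log G_{S^c}(t_{S^c}).
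\]
Under $P$, the two terms of $Z$ are independent, and each is stochastically
dominated by a standard exponential variable. Thus
$Q(Z>z)\le e^L(1+z)e^{-z}$ for $z\ge0$. With $z_0=L+\log(2+L)$,
\[
\int Z\,dQ\le z_0+e^{L-z_0}(2+z_0)\le z_0+2=L+\ell.\qedhere
\]
\end{proof}

For $i\notin S$, the chain rule gives
\[
\Delta_i(S):=h(S\cup\{i\})-h(S)=\E\bigl[H(\mathcal L(Y_i|Y_S)\,|\,\mu_i)\bigr].
\]
By convexity, $\Delta_i(S)$ is nondecreasing in $S$. A telescoping sum then
shows that $h(S)\le\sum_{i\in S}\Delta_i(S\setminus\{i\})$. From now on, let $S$
be a uniformly random subset, independent of $Y$. Using the bijection
$(S,i)\mapsto(S\cup\{i\},i)$ and Lemma~\ref{lem:cut}, we obtain
\begin{equation}\label{eq:pin}
\E\sum_{i\notin S}\Delta_i(S)=\E\sum_{i\in S}\Delta_i(S\setminus\{i\})
\ge\E[h(S)]\ge\frac{L-\ell}2.
\end{equation}

Given $(S,Y)$, draw independently $U$ from the conditional law of $Y_S$ given
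$Y_{S^c}$, and $V$ from the conditional law of $Y_{S^c}$ given $Y_S$. Given $S$,
both $(U,Y_{S^c})$ and $(Y_S,V)$ have law $Q$. Let $\omega=(S,U,V)$, let
$Q_\omega$ be the law of $Y$ given $\omega$, and let $\nu_{\omega,i}$ be its
marginals. Clearly $\E[Q_\omega]=Q$.

Given $S$, the mean of $H(Q_\omega|Q)$ is the mutual information between $Y$ and
$(U,V)$. It is at most the mean relative entropy of $\mathcal L(U,V|Y)$ with
respect to any fixed law. We choose $Q_S\otimes Q_{S^c}$. Since
$\mathcal L(U,V|Y)$ is a product, this bound equals $2H(Q|Q_S\otimes Q_{S^c})$.
So $\E[H(Q_\omega|Q)]\le2\ell$ by Lemma~\ref{lem:cut}.

If $i\notin S$, conditioning on $U$ alone and using convexity gives
$\E[H(\nu_{\omega,i}|\mu_i)\,|\,S]\ge\Delta_i(S)$. If $i\in S$, conditioning on
$V$ gives the lower bound $\Delta_i(S^c)$. By \eqref{eq:pin},
\[
\E\sum_iH(\nu_{\omega,i}|\mu_i)\ge L-\ell.
\]
Almost surely $Q_\omega(A)=1$, so \eqref{eq:split} gives
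\begin{equation}\label{eq:balance}
L+H(Q_\omega|Q)=H(Q_\omega|P)
=H(Q_\omega|\nu_\omega)+\sum_iH(\nu_{\omega,i}|\mu_i).
\end{equation}
Taking expectations, $\E[H(Q_\omega|\nu_\omega)]\le3\ell$. This proves (i).

Choose $\omega$ such that $H(Q_\omega|Q)+H(Q_\omega|\nu_\omega)\le5\ell$, and
set $\nu=\nu_\omega$. The first claim of (ii) follows from \eqref{eq:balance}.
The set $E=\{d\nu/dP>e^{L+11\ell}\}$ satisfies $Q(E)\le e^LP(E)\le e^{-11\ell}$.
Since $5\ell+\log2\le11\ell/2$, the second inequality in \eqref{eq:DV} gives
$Q_\omega(E)\le1/2$. Hence $Q_\omega(A\setminus E)\ge1/2$. The same inequality,
applied to $Q_\omega$ and $\nu$, gives $\nu(A\setminus E)\ge e^{-11\ell}$. This
proves Theorem~\ref{thm:G}.

\section{About the error terms}\label{sec:error}

Some power of $L(x)$ is needed in Theorem~\ref{thm:B}. If $\mu$ is uniform on
$\{0,1\}$, then $W_0$ carries $\mu$ and $B_w$ is the usual Chernoff bound. For
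$N$ divisible by $4$ and $x=3N/4$, Stirling's formula shows that
$B_w(x)/\Prob(T\ge x)$ is of order $\sqrt N$, that is, of order $\sqrt{L(x)}$.

In Theorem~\ref{thm:K}, both terms of the error are needed.

\begin{thm}\label{thm:sharp}
There is an absolute constant $c>0$ such that, for all $v\ge1/c$ and $w\ge2$,
there exist $N$, $\mu$ and $x$ with $v/4\le L(x)\le2v$ and
\[
|L(x)-K_w(x)|\ge c\bigl(\min(w,v)+\sqrt{v/w}\bigr)\ge cv^{1/3}.
\]
\end{thm}

\begin{proof}
Suppose first that $w\ge v^{1/3}$, so that the first term dominates. Let $N=1$,
$j=\lfloor v/w\rfloor$ and $t=\min(w,v)/2$. Let $\mu$ be the law on $\{0,1,2\}$
with $\mu(\{1,2\})=e^{-jw}$ and $\mu(\{2\})=e^{-jw-t}$, and let $x=1+e^{-t}$.
Then $L(x)=jw+t\in[v/2,3v/2]$. The points $1$ and $2$ both lie in $W_j$, so
$\mu(\cdot\,|\{1,2\})$ is admissible. Hence $K_w(x)\le jw=L(x)-t$.

Suppose now that $w<v^{1/3}$, so that the second term dominates and
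$r=\lfloor v/w\rfloor$ is large. Let $N=x=r$. Let $\mu(\{j\})=e^{-jw-1}/N$ for
integers $j\ge1$, and put the remaining mass at $0$. Then $j\in W_j$ for all
$j\in\N$. An admissible $\nu$ corresponds to a type $k$ with $|k|\ge r$, and
\[
NH(\nu|\mu)=D(k)\ge k_0-N+\sum_{j\ge1}k_j(jw+1)=w|k|.
\]
So $K_w(x)\ge rw$. Next, count the samples with sum $r$ and exactly
$d=\lfloor\sqrt r/e\rfloor$ nonzero terms. Since $\mu(\{0\})^N\ge1/2$,
\[
\Prob(T=r)\ge\frac12\binom Nd\binom{r-1}{d-1}\frac{e^{-rw}}{(eN)^d}
\ge\frac1{2r}\Bigl(\frac r{ed^2}\Bigr)^de^{-rw}\ge\frac{e^{d-rw}}{2r}.
\]
Thus $L(x)\le rw-d+\log(2r)\le v$, and $K_w(x)-L(x)\ge\sqrt r/4$ when $r$ is
large. Finally, \eqref{eq:weight} gives $L(x)\ge rw/2-1\ge v/4$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:sharp} concerns the formula $K_w$ only. It does not exclude a
more accurate variational formula of another kind. We have not obtained an
explicit analogue of Theorem~\ref{thm:K} for summands with different laws.
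\end{rem}

\section{Application: semiexponential random variables}\label{sec:semi}

For each $n$, let $T_n$ be the sum of $N_n$ independent copies of a centered
variable $Y_n$, and let $F_n(z)=N_n\Prob(Y_n\ge z)$. Let $x_n>0$,
$v_n\to\infty$ and $\tau_n=x_n/v_n$, and define $K_n$ as in \eqref{eq:array}.

Let $\varepsilon\in(0,1)$, $q\in(0,\infty]$ and $\sigma\in[0,\infty)$, with
$q<\infty$ or $\sigma>0$. The function $I$ of \eqref{eq:I} is read as
$y^2/(2\sigma^2)$ if $q=\infty$, and as $qy^{1-\varepsilon}$ if $\sigma=0$.

\begin{thm}[All three ranges]\label{thm:semi}
Assume that:
\begin{description}
\item[(A1)] for all $u>0$, $v_n^{-1}\log F_n(ux_n)\to-qu^{1-\varepsilon}$;
\item[(A2)] for all $\kappa>0$, there are $t_0,\delta>0$ such that, for large
$n$, $F_n(\tau_nt)\le v_ne^{-\kappa t}$ for all $t\in[t_0,\delta v_n]$;
\item[(A3)] $N_nv_nx_n^{-2}\E[Y_n^2]\to\sigma^2$ and, for all $\eta>0$,
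$N_nv_nx_n^{-2}\E[Y_n^2\ind_{|Y_n|>\eta\tau_n}]\to0$.
\end{description}
Then, for all $y>0$,
\[
\log\Prob(T_n\ge yx_n)=-K_n(yx_n)+O(v_n^{1/3})\qquad\text{and}\qquad
\frac{K_n(yx_n)}{v_n}\to I(y).
\]
\end{thm}

\begin{proof}
By \eqref{eq:array}, it suffices to prove the limit. We rescale so that
$\tau_n=1$, that is, $x_n=v_n$, and we drop the index $n$. Recall that
$w=2+v^{1/3}$. By (A1), for each $u>0$ we have $W_0\subset(-\infty,uv)$ when $n$
is large.

\emph{Upper bound.} Let $u,\lambda\ge0$ satisfy $u+\sigma^2\lambda>y$, with
$u=0$ if $q=\infty$. Fix $\eta>0$ with $2\lambda\eta<1$, and let
$\chi(z)=z\ind_{|z|\le\eta}$. Since $N\mu(W_0^c)\le e^{-w}$ and $\mu$ is
centered, the Cauchy--Schwarz inequality and (A3) give
\[
N\int z\,d\mu_0\to0,\qquad N\int\chi^2\,d\mu_0=\sigma^2v+o(v).
\]
Let $\nu_0$ have density $1+\lambda(\chi-\int\chi\,d\mu_0)$ with respect to
$\mu_0$. Its mean is bounded. Using
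$(1+t)\log(1+t)-t\le t^2/(2(1-|t|))$ for $|t|<1$, we find
\[
N\int z\,d\nu_0=\sigma^2\lambda v+o(v),\qquad
NH(\nu_0|\mu_0)\le\frac{\sigma^2\lambda^2v}{2(1-2\lambda\eta)}+o(v).
\]
If $u=0$, take $\nu=\nu_0$. If $u>0$, the point $uv$ lies in some layer $W_j$
with $j\ge1$. By \eqref{eq:layers}, the layers beyond $W_{j+1}$ have
$N\mu$-measure at most $e^{-w}F(uv)$. Hence one of the sets
$W_j\cap[uv,\infty)$ and $W_{j+1}$, call it $E$, satisfies $N\mu(E)\ge F(uv)/3$.
In this case take $N\nu=(N-1)\nu_0+\mu(\cdot\,|E)$.

In both cases $\nu$ is admissible at level $yv$ for large $n$. The chain rule,
(A1) and the bound $-N\log\mu(W_0)\le1$ give
\[
NH(\nu|\mu)\le NH(\nu_0|\mu_0)+qu^{1-\varepsilon}v+o(v).
\]
Letting $\eta\to0$, we get
$\limsup K_w(yv)/v\le qu^{1-\varepsilon}+\sigma^2\lambda^2/2$. The infimum over
$(u,\lambda)$ is $I(y)$.

\emph{Lower bound.} Fix $\kappa>0$ and $0<q'<q$, and take $t_0,\delta$ from (A2)
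applied with $\kappa+1$. Let $\psi(t)=e^t-1-t\ge0$. We claim that, for
$\lambda\in[0,\kappa]$,
\begin{equation}\label{eq:bulk}
N\int_{z\le\delta v}\psi(\lambda z)\,d\mu\le\frac{\sigma^2\lambda^2}2\,v+o(v).
\end{equation}
Indeed, let $\eta>0$ and $t\ge\max(t_0,\eta)$. By (A3), the set $\{|z|\le\eta\}$
contributes at most $e^{\lambda\eta}\sigma^2\lambda^2v/2+o(v)$, and the set
$\{z\le t,\ |z|>\eta\}$ contributes $o(v)$. By (A2), the set
$\{t<z\le\delta v\}$ contributes at most
\[
e^{\lambda t}F(t)+\int_t^{\delta v}\lambda e^{\lambda z}F(z)\,dz
\le(1+\kappa)e^{-t}v.
\]
Letting $\eta\to0$ and $t\to\infty$ proves \eqref{eq:bulk}.

Call a nonempty layer \emph{large} if $b_j>\delta v$, and let $V$ be the union
of the other layers. For large $n$, $V$ is a left half-line containing $W_0$,
and so $\int_Vz\,d\mu\le0$. By \eqref{eq:layers}, $(j+1)w\ge-\log F(b_j)$. Now
use (A1), the monotonicity of $F$ and the fact that $w=o(v)$. They provide
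$\theta\in(0,1)$ such that, for large $n$ and all large layers,
\[
\theta jw\ge q'v\min(b_j/v,y)^{1-\varepsilon}.
\]
Let $g(z)=\lambda z$ on $V$, and $g=\theta jw$ on each large layer $W_j$. By
\eqref{eq:layers} and \eqref{eq:bulk},
\[
N\log\int e^g\,d\mu\le N\int_V(e^{\lambda z}-1)\,d\mu+\sum_{j\ge1}e^{-(1-\theta)jw}
\le\frac{\sigma^2\lambda^2}2\,v+o(v).
\]
Let $\nu$ be admissible at level $yv$, with $NH(\nu|\mu)\le K_w(yv)+1$. Put
$k_j=N\nu(W_j)$ and $u_n=\sum k_jb_j/v$, the sum being over the large layers.
Then $N\int_Vz\,d\nu\ge(y-u_n)v$. The $k_j$ are integers and
$t\mapsto\min(t,y)^{1-\varepsilon}$ is subadditive, so
\[
N\int_{V^c}g\,d\nu\ge q'v\min(u_n,y)^{1-\varepsilon}.
\]
By \eqref{eq:DV}, for each $\lambda\in[0,\kappa]$,
\[
\frac{K_w(yv)}v\ge q'\min(u_n,y)^{1-\varepsilon}+\lambda(y-u_n)
-\frac{\sigma^2\lambda^2}2-o(1).
\]
Pass to subsequences along which $\min(u_n,y)$ converges, and take $\lambda=0$
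if the limit is $y$. This gives
\[
\liminf_{n\to\infty}\frac{K_w(yv)}v\ge\min_{0\le u\le y}
\Bigl\{q'u^{1-\varepsilon}+\max_{0\le\lambda\le\kappa}
\Bigl(\lambda(y-u)-\frac{\sigma^2\lambda^2}2\Bigr)\Bigr\}.
\]
The functions in braces are continuous on $[0,y]$ and increase with $q'$ and
$\kappa$. As $q'\to q$ and $\kappa\to\infty$, their minima therefore converge to
the minimum of their limit, which is $I(y)$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:semi} contains Theorems 1--3 of \cite{KLP}; the case $y=0$ of
those results follows by letting $y\to0$. Take $x_n=N_n^\alpha$ and
$v_n=\min(x_n^{1-\varepsilon},x_n^2/N_n)$, so that $\tau_n\ge x_n^\varepsilon$.

Assumption (H1) of \cite{KLP} says that
$\log\Prob(Y_n\ge z_n)\sim-qz_n^{1-\varepsilon}$ whenever
$x_n^\varepsilon=O(z_n)$ and $z_n=O(x_n)$. It gives (A1), with $q$ replaced by
$\infty$ if $\alpha<(1+\varepsilon)^{-1}$. It also gives
$F_n(z)\le e^{-qz^{1-\varepsilon}/2}$ on $[x_n^\varepsilon,x_n]$ for large $n$.
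Since $(\tau_nt)^{1-\varepsilon}\ge\delta^{-\varepsilon}t$ for
$1\le t\le\delta v_n$, (A2) follows.

If $\alpha>(1+\varepsilon)^{-1}$, the moment assumption of \cite{KLP} is
$\E[Y_n^2]=o(x_n^{1+\varepsilon}/N_n)$, which is (A3) with $\sigma=0$. Otherwise
it is assumed there that $\E[Y_n^2]\to\sigma^2$ and that
$\E|Y_n|^{2+\gamma}=o(\tau_n^\gamma)$ for some $\gamma\in(0,1]$. This Lyapunov
condition implies the Lindeberg condition in (A3).
\end{rem}

\end{document}
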